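# On the critical constant of the Krasnoselskii iterative process for generalized strictly pseudocontractive mappings in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Krasnoselskii process with step $\tau\in(0,1)$ for mappings satisfying
$$\|Tx-Ty\|^p\le\|x-y\|^p+k\|(I-T)x-(I-T)y\|^p.$$
Let $k(p,\tau)$ be the supremum of the constants $k<1$ for which the process converges for all such self-mappings of compact convex subsets of Banach spaces. We prove that $k(2,\tau)=0$, that $0<k(p,\tau)<1$ for $p>2$, and that $\sup_\tau k(p,\tau)\sim\frac{\pi^2}{24}(p-2)$ as $p\downarrow2$. The sharp upper bound comes from attracting cycles in finite dimensional uniformly convex spaces. For each $q\in(1,\infty)\setminus\{2\}$, a second construction, based on Besicovitch sets, gives a single mapping on some $\ell_q^N$, with some $k<1$, that has a divergent orbit for every step. We apply it to pseudomonotone equations in Sobolev spaces.

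**MSC:** 47H09; 47H10; 47J26

**Keywords:** Krasnoselskii iteration; strictly pseudocontractive mappings; optimal transport; Besicovitch sets

## 1 Introduction and preliminaries

Let $C$ be a nonempty convex subset of a real Banach space $Y$, and let $p\ge2$ and $0\le k<1$. We call $T:C\to C$ *$(p,k)$-strictly pseudocontractive* if
$$\|Tx-Ty\|^p\le\|x-y\|^p+k\|(I-T)x-(I-T)y\|^p,\quad\forall x,y\in C.\tag{1.1}$$
Such a mapping is Lipschitzian. For $x_0\in C$ and $\tau\in(0,1)$, the Krasnoselskii process is
$$x_{n+1}=(1-\tau)x_n+\tau Tx_n,\quad n\ge0.\tag{1.2}$$

Two cases are classical. If $Y$ is a Hilbert space, $p=2$ and $C$ is closed and bounded, then (1.2) converges weakly for $\tau<1-k$ (Browder and Petryshyn [2]). If $k=0$ and $C$ is compact, then (1.2) converges in any Banach space (Ishikawa [3]). For $k=0$ and bounded $C$ one also has $\|x_n-Tx_n\|=O(n^{-1/2})$; see [4–6].

Banach space versions of [2] usually replace (1.1) by an inequality involving the duality pairing (see, for example, [7]). Saddeek [1] kept the norm inequality and allowed any exponent $p\ge2$. He considered a uniformly convex space $X$ with a bijective duality mapping $j_p$. Under the substitution $x=j_pu\in Y=X^*$, his condition (1.7) with $r_1=1$, $r_2=k$ becomes (1.1), and his process (3.3) for the equation $(I-T)j_pu=0$ becomes (1.2).

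The argument of [1] also requires the operator to be potential, which [2] and [3] do not. We ask how much (1.1) yields by itself. No theorem of [1] is used below.

If $Y$ is $p$-uniformly convex, Xu's inequality [8] makes $(1-\tau)I+\tau T$ nonexpansive when $k$ is small in terms of $Y$, $p$ and $\tau$. This reduction fails in general.

**Example 1.1** Let $k>0$, and let $\varepsilon\in(0,1)$ satisfy $(1+\varepsilon)^p\le1+2^{-p}k$. On $\ell_\infty^2$ put $T(s,t)=((1-\varepsilon)s+2\varepsilon t,0)$. Treating the cases $|t|\le\frac12\|(s,t)\|$ and $|t|>\frac12\|(s,t)\|$ separately gives (1.1). However, $\|(1-\tau)I+\tau T\|=1+\tau\varepsilon$ for all $\tau\in(0,1)$.

**Definition 1.1** The *critical constant* $k(p,\tau)$ is the supremum of all $k\in[0,1)$ such that (1.2) converges for every compact convex subset $C$ of a Banach space, every $T:C\to C$ satisfying (1.1), and every $x_0\in C$.

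We shall use the following known facts.

**Lemma 1.1**

(i) ([15]) Let a law on $\mathbb R$ have finite variance and quantile function $Q$. Among pairs $(\xi,\xi')$ with both marginals equal to this law, $\mathbb E(\xi-\xi')^2$ is maximized by the antithetic pair $(Q(U),Q(1-U))$, where $U$ is uniform on $(0,1)$.

(ii) (Kantorovich–Rubinstein, [15]) For probability measures $\mu,\nu$ on a finite metric space, the maximum of $\int f\,d(\mu-\nu)$ over $1$-Lipschitz $f$ equals the least expected distance over all couplings of $\mu$ and $\nu$.

(iii) (McShane [16]) A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

(iv) (Kusmin–Landau, [17]) Let $0<\delta\le\pi$. If the increments of a finite real sequence $(\Theta_n)$ are monotone and lie in one interval $[2\pi j+\delta,2\pi(j+1)-\delta]$, $j\in\mathbb Z$, then $|\sum e^{i\Theta_n}|\le4/\delta$.

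(v) (Bernstein–M. Riesz, [18]) On trigonometric polynomials of degree at most $n$, differentiation has norm at most $n$ for every translation invariant norm.

Let $G$ be geometric, with $\mathbb P(G=l)=\tau(1-\tau)^l$ for $l\ge0$. Put
$$V(\tau)=\tau^2\max\mathbb E(G-G')^2,$$
the maximum being taken over all couplings of two copies of $G$.

**Lemma 1.2** *We have $0<V(\tau)\le\pi^2/3$, and $V(\tau)\to\pi^2/3$ as $\tau\downarrow0$. If $\tau\ge\frac12$, then $V(\tau)=2(1-\tau)(2-\tau)$. Moreover, $\mathbb E(\tau G)^j\le j!$ for all integers $j\ge1$.*

*Proof* Put $\lambda=-\log(1-\tau)\ge\tau$. The antithetic pair is
$$G=\lfloor-\lambda^{-1}\log U\rfloor,\qquad G'=\lfloor-\lambda^{-1}\log(1-U)\rfloor.$$
Thus $\tau G\le-\log U$, which gives the moment bound. By dominated convergence,
$$\lim_{\tau\downarrow0}V(\tau)=\int_0^1\log^2\frac{u}{1-u}\,du=\frac{\pi^2}3.$$
A standard exponential variable is the sum of $\lambda G$ and an independent remainder. Add independent remainders to $\lambda G$ and $\lambda G'$, and apply Lemma 1.1(i) to the exponential law. This gives $\lambda^2\mathbb E(G-G')^2\le\pi^2/3$. Finally, if $\tau\ge\frac12$, then $GG'=0$ almost surely, so $V(\tau)=2\tau^2\mathbb EG^2$. □

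Our purpose is to show that $p=2$ is a critical exponent, to find the exact first order behavior of $k(p,\tau)$ there, and to show that the Browder–Petryshyn theorem fails in the Sobolev setting of [1] for $p>2$.

## 2 Main results

We begin with the examples. Optimal transport and extension in the supremum norm were used by Bravo and Cominetti [6] to construct slowly converging orbits of nonexpansive mappings. We adapt these tools to produce closed orbits.

**Theorem 2.1** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Let $2\le p\le2+\delta$, $\tau\in(0,1)$ and*
$$\Bigl(\frac{V(\tau)}8+\varepsilon\Bigr)(p-2)<k<1.\tag{2.1}$$
*Then there are $r\in[2,\infty)$, an integer $N$, a cube $C\subset\ell_r^N$ and a $(p,k)$-strictly pseudocontractive $T:C\to C$ for which (1.2) has a nonconstant periodic orbit. This orbit attracts an open set of starting points. In particular, for $p=2$ this holds for all $k,\tau\in(0,1)$.*

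*Proof* Write $V=V(\tau)$, $H=50/\varepsilon$ and $R=H^7$. Choose $0<\delta\le\varepsilon/21$ with $R^\delta\le1+\varepsilon$. Decreasing $k$ while keeping (2.1), we may assume that $k\le\varepsilon/2$. Put
$$\mu=\frac{4k}{V+2\varepsilon}\le\frac{2k}\varepsilon\le1.$$

*Step 1. A metric on a circle.* Solve
$$\omega''=-\mu(\omega+R)^{1-p},\qquad\omega(0)=0,\quad\omega'(0)=1.$$
Then $(\omega')^2=1-2\mu\int_0^\omega(t+R)^{1-p}dt$. Since $V+2\varepsilon<6$, (2.1) gives
$$2\mu>(1+\varepsilon)(p-2)\ge R^{p-2}(p-2).$$
Hence $2\mu\int_0^\infty(t+R)^{1-p}dt>1$, the integral being infinite when $p=2$. It follows that $\omega$ stays bounded while it increases, and that $\omega'$ has a first zero $S<\infty$. On $[0,S]$ we have $|\omega''|\le\mu/R$, so $S\ge R$ and
$$s-\frac{\mu s^2}{2R}\le\omega(s)\le s.\tag{2.2}$$

Choose an integer $m$ with $P=m\tau\ge2S$. Continue $\omega$ as a constant on $[S,P/2]$, and then as an even $P$-periodic function. As $\omega$ is concave and nondecreasing on $[0,P/2]$, the formula $\omega(s-t)$ defines a metric on $\mathbb R/P\mathbb Z$. The function $\omega$ is $1$-Lipschitz, and its only corners, at $P\mathbb Z$, are convex. Therefore
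$$\omega''\ge-\mu(\omega+R)^{1-p}\quad\text{on }\mathbb R\tag{2.3}$$
in the sense of distributions.

*Step 2. The orbit.* For signed measures $\nu$ of total mass zero on $\tau\mathbb Z/P\mathbb Z$, define
$$\|\nu\|=\max\Bigl\{\int f\,d\nu:\ |f(s)-f(t)|\le\omega(s-t)\Bigr\}.$$
Put $\xi=\tau G$. Let $y_n$ be the Dirac mass at $\tau n$, and let $x_n$ be the law of $\tau(n-1)-\xi$ modulo $P$. After subtracting a fixed Dirac mass, we regard these as points of the normed space just defined. They are $m$-periodic in $n$, and
$$x_{n+1}=(1-\tau)x_n+\tau y_n.$$
Write $g_n=x_n-y_n$. For $s=\tau n$ put $\rho(s)=\|x_n-x_0\|$ and $\gamma(s)=\|g_n-g_0\|$. Note that $\rho(s)\le\|y_n-y_0\|=\omega(s)$. We claim that
$$\omega(s)^p<\rho(s)^p+k\gamma(s)^p,\qquad s\in\tau\mathbb Z,\quad0<s\le P/2.\tag{2.4}$$

Every coupling of $x_n$ and $x_0$ lifts to a coupling $(\xi,\xi')$ of two copies of $\xi$. By Lemma 1.1(ii), $\rho(s)=\mathbb E\omega(s+Z)$, where $Z=\xi'-\xi$ for one such coupling. Here $\mathbb EZ=0$, $\mathbb EZ^2\le V$, $\mathbb E|Z|^3\le12$ and $\mathbb EZ^4\le48$.

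We have $\omega(s)+R\le(\omega(s+t)+R)(1+|t|/R)$ and $p\le3$. So (2.3) and Taylor's formula give
$$\omega(s+z)\ge\omega(s)+\omega'(s)z-\frac\mu2(\omega(s)+R)^{1-p}z^2(1+|z|/R)^2.$$
Taking expectations, we obtain
$$\omega(s)-\rho(s)\le\frac\mu2(V+\varepsilon)(\omega(s)+R)^{1-p}.\tag{2.5}$$

Next put $\zeta=\xi+\tau U$, with $U$ uniform on $(0,1)$ and independent of $\xi$. Then $\zeta>0$ and $\mathbb E\zeta\le1$. Since $g_n=(x_n-x_{n+1})/\tau$, every $P$-periodic Lipschitz function $f$ satisfies $\int f\,dg_n=-\mathbb Ef'(s-\zeta)$. If $f$ is $1$-Lipschitz and has oscillation at most $2H$, then (2.2) shows that $(1-H/R)f$ is admissible in the definition of the norm. For such $f$,
$$\gamma(s)\ge(1-H/R)\bigl|\mathbb E[f'(s-\zeta)-f'(-\zeta)]\bigr|.\tag{2.6}$$

*Step 3. Proof of (2.4) for $s\ge H$.* Let $f$ be the periodization of
$$(H-|t-s|)_++(H-|t+H|)_+.$$
The two tents do not overlap modulo $P$. Also $f'=1$ on $(s-H,s)$ and $f'=-1$ on $(-H,0)$. As $\mathbb P(\zeta\ge H)\le1/H$, (2.6) gives $\gamma(s)\ge2(1-1/H)(1-2/H)>1$. Thus
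$$\gamma(s)^p\ge4(1-6/H)>4(1-\varepsilon/7).$$
On the other hand, (2.5) gives
$$\omega(s)^p-\rho(s)^p\le p\,\omega(s)^{p-1}(\omega(s)-\rho(s))\le2pk\frac{V+\varepsilon}{V+2\varepsilon}\le2pk\Bigl(1-\frac\varepsilon6\Bigr)\le4k\Bigl(1-\frac\varepsilon7\Bigr).$$

*Step 4. Proof of (2.4) for $s<H$.* Choose $\theta\in(2\pi/P)\mathbb Z\cap[1/H,2/H]$. Apply (2.6) to $f(t)=\theta^{-1}\sin(\theta t+\varphi)$ with the best phase $\varphi$. This yields
$$\gamma(s)\ge\tfrac12|e^{i\theta s}-1|\,|\mathbb Ee^{-i\theta\zeta}|\ge\frac{s}{8H}.$$
By (2.2) and (2.5), $\rho(s)\ge s(1-2H\mu/R)$ when $1\le s\le H$. The same bound holds for $s<1$, since some multiple $ls$ lies in $[1,2]$ and $\rho(ls)\le l\rho(s)$. Hence
$$\omega(s)^p-\rho(s)^p\le\frac{6H\mu}Rs^p\le\frac{12Hk}{\varepsilon R}s^p<\frac{ks^p}{(8H)^3}\le k\gamma(s)^p.$$

*Step 5. The mapping.* By (2.4) and rotation invariance,
$$\|y_i-y_j\|^p<\|x_i-x_j\|^p+k\|g_i-g_j\|^p,\qquad i\not\equiv j\pmod m.\tag{2.7}$$
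Use as coordinates norming functionals of the finitely many vectors in (2.7). We may then assume that all the points lie in $\ell_\infty^N$. Let $C$ be a cube containing all $x_i,y_i$ in its interior.

Give $\mathbb R^N\times\mathbb R^N$ the norm $(\|x\|_\infty^p+k\|g\|_\infty^p)^{1/p}$. By (2.7), the mapping equal to $y_i$ on a sufficiently small ball about $(x_i,g_i)$ is $\vartheta$-Lipschitz for some $\vartheta<1$. Extend each coordinate by Lemma 1.1(iii) and truncate it. We obtain a $\vartheta$-Lipschitz mapping $\Phi:\mathbb R^N\times\mathbb R^N\to C$.

By the contraction principle, the equation $y=\Phi(x,x-y)$ has a unique solution, which we call $Tx$. Then
$$\|Tx-Tx'\|_\infty^p\le\vartheta^p\bigl(\|x-x'\|_\infty^p+k\|(I-T)x-(I-T)x'\|_\infty^p\bigr).$$
Thus (1.1) holds in $\ell_r^N$ as soon as $\vartheta N^{1/r}\le1$.

Near $x_i$ we have $Tx=y_i$, so one step of (1.2) sends $x$ to $x_{i+1}+(1-\tau)(x-x_i)$. Hence $(x_i)$ is an attracting periodic orbit. It is nonconstant because the $y_i$ are distinct. □

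The next theorem shows that the constant in (2.1) is optimal. It also extends Ishikawa's theorem and the rate $n^{-1/2}$ to (1.1) for $p>2$ and small $k$. The proof combines the random walk approach of [5, 6] with comparison against a concave modulus, a device familiar from parabolic equations (see, for example, [9]).

**Theorem 2.2** *For $p>2$ and $\tau\in(0,1)$ there are numbers $k_0(p,\tau)>0$, satisfying*
$$\liminf_{p\downarrow2}\frac{k_0(p,\tau)}{p-2}\ge\frac{V(\tau)}8,$$
*with the following property. Let $C$ be a convex set of diameter $D<\infty$ in any Banach space, and let $T:C\to C$ satisfy (1.1) with $k<k_0(p,\tau)$. Then*
$$\|x_n-Tx_n\|\le\frac{c(p,\tau,k)\,D}{\sqrt n},\quad n\ge1.\tag{2.8}$$
*If $C$ is compact, then $(x_n)$ converges to a fixed point of $T$.*

*Proof* *Step 1. Couplings.* Put $v=V(\tau)/\tau^2$ and $b=\tau(1-\tau)$. For the antithetic pair $(G,G')$, let
$$v_L=\mathbb E\bigl[(G-G')^2;\ |G-G'|\le L\bigr].$$
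Fix an integer $L$ with $v_L>0$. For each integer $s\ge1$ define a coupling of two copies of $G$ as follows.

- If $s\ge L$, take the antithetic pair and replace $G'$ by $G$ on the event $|G-G'|>L$. The marginals are unchanged, because the joint law is symmetric.
- If $s<L$, put mass $b$ on each of $(0,1)$ and $(1,0)$, and the remaining mass on the diagonal.

The difference $Z_s=G'-G$ in this coupling is symmetric. It satisfies $|Z_s|\le\min(s,L)$ and $\mathbb EZ_s^2\ge c_0:=\min(2b,v_L)$.

*Step 2. A comparison function.* Put $\alpha=2/p$ and $\beta=1-\alpha$. Define
$$w(s)=\sum_{i=0}^{s-1}(L-i)_+,\qquad\omega(s)=s^\alpha+\frac{\beta v}bw(s),\qquad\bar\omega(s)=\mathbb E\omega(s+Z_s).$$
Both $s^\alpha$ and $w$ are concave, so $\bar\omega\le\omega$. We claim that
$$\omega(s)^p-\bar\omega(s)^p\ge\sigma:=\frac{\beta v_L}{1+v/L^2},\quad s\ge1.\tag{2.9}$$

For $s<L$ the second difference of $w$ is $-1$, so $\omega(s)-\bar\omega(s)\ge\beta v$. Since $\omega(s)\ge1$, (2.9) follows.

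For $s\ge L$, symmetry and the binomial series give
$$\mathbb E(s+Z_s)^\alpha\le s^\alpha(1-t),\qquad t=\frac{\alpha\beta v_L}{2s^2}\in(0,1).$$
By concavity of $w$ and convexity of the $p$th power,
$$\omega(s)^p-\bar\omega(s)^p\ge s^2\bigl(1-(1-t)^p\bigr)\ge\frac{s^2pt}{1+pt}\ge\sigma.$$
This proves (2.9).

Now set
$$k_L=\frac{(\tau/2)^p\sigma}{\omega(1)^p},\qquad k_0(p,\tau)=\sup_Lk_L.$$
Since $\omega(1)=1+\beta vL/b$, we have $0<k_L<1$ and
$$\lim_{p\downarrow2}\frac{k_L}{p-2}=\frac{\tau^2v_L}{8(1+v/L^2)}.$$
The right side tends to $V(\tau)/8$ as $L\to\infty$. For the rest of the proof, fix $L$ with $k<k_L$ and put $\theta=(k/k_L)^{1/p}<1$.

*Step 3. Comparison.* Put $y_i=Tx_i$ for $i\ge0$ and $y_i=x_0$ for $i<0$. Then $x_i=\mathbb Ey_{i-1-G}$ for $i\ge0$. Let $r_m=\sup_{i\ge m}\|x_i-y_i\|\le D$. Fix $m\ge0$ and put $a=\theta\tau r_m/\omega(1)$, so that $a^p\sigma=k(2r_m)^p$.

The function $\Theta(t)=(t^p+a^p\sigma)^{1/p}$ is increasing and $1$-Lipschitz on $[0,\infty)$. By (1.1) and (2.9), for $j\ge m$ and $s\ge1$,
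$$\|y_{j+s}-y_j\|\le\Theta(\|x_{j+s}-x_j\|),\qquad\Theta(a\bar\omega(s))\le a\omega(s).\tag{2.10}$$
For $j\in\mathbb Z$ and $s\ge0$ define
$$u(j,s)=\bigl(\|y_{j+s}-y_j\|-a\omega(s)\bigr)_+.$$
Then $0\le u\le D$ and $u(j,0)=0$. For $j\ge m$ and $s\ge1$, the coupling of Step 1 gives
$$\|x_{j+s}-x_j\|\le\mathbb E\|y_{j+s-1-G}-y_{j-1-G'}\|\le a\bar\omega(s)+\mathbb Eu(j-1-G',s+Z_s).\tag{2.11}$$
Together with (2.10), this yields
$$u(j,s)\le\mathbb Eu(j-1-G',s+Z_s).\tag{2.12}$$

Let $n>m$. Let $(J_t,S_t)$ be the Markov chain that starts at $(n,1)$, has transitions $(j,s)\mapsto(j-1-G',s+Z_s)$, and stops when $S_t=0$. Let $\nu$ be the first time at which $S_t=0$ or $J_t<m$. This time is bounded, so (2.11) and (2.12) give
$$\tau\|x_n-y_n\|=\|x_{n+1}-x_n\|\le\theta\tau r_m+D\,\mathbb P(S_\nu>0).\tag{2.13}$$

Put $R=2\sqrt{n-m}$, and let $\nu'$ be the first time at which $S_t=0$ or $S_t\ge R$. The process $S_t$ is a nonnegative martingale. Before absorption, its increments are bounded by $L$ and have conditional variance at least $c_0$. Optional stopping gives
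$$\mathbb ES_{\nu'}=1,\qquad c_0\mathbb E\nu'\le\mathbb ES_{\nu'}^2\le R+L,\qquad\mathbb E(n-J_{\nu'})=\mathbb E\nu'/\tau.$$
If $S_\nu>0$, then $S_{\nu'}\ge R$ or $J_{\nu'}<m$. By Markov's inequality,
$$\mathbb P(S_\nu>0)\le\frac1R+\frac{R+L}{c_0\tau(n-m)}.$$
Hence (2.13) implies
$$r_n\le\theta r_m+\frac{c_1D}{\sqrt{n-m}},\quad n>m\ge0,$$
with $c_1$ depending only on $\tau$ and $L$.

*Step 4. Convergence.* Fix $\lambda\in(\theta^2,1)$ and take $m=\lceil\lambda n\rceil$. For $n\ge2/(1-\lambda)$ we have $n-m\ge(1-\lambda)n/2$, and so
$$\sqrt n\,r_n\le\theta\lambda^{-1/2}\sqrt m\,r_m+c_2D.$$
As $\theta\lambda^{-1/2}<1$, induction proves (2.8).

If $C$ is compact, then $(x_n)$ has a cluster point $z$, which is a fixed point by (2.8). By convexity and (1.1),
$$\|x_{n+1}-z\|^p\le\|x_n-z\|^p+\tau k\|x_n-Tx_n\|^p.$$
The last terms are summable because $p>2$. Thus $\|x_n-z\|$ converges, and its limit is $0$. □

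**Corollary 2.1** *For every $\tau\in(0,1)$ we have $k(2,\tau)=0$, and $k(p,\tau)>0$ when $p>2$. Moreover,*
$$\lim_{p\downarrow2}\frac{k(p,\tau)}{p-2}=\frac{V(\tau)}8,\qquad\lim_{p\downarrow2}\frac{\sup_\tau k(p,\tau)}{p-2}=\frac{\pi^2}{24}.$$
*For example, $k(p,\frac12)\sim\frac3{16}(p-2)$.*

*Proof* Combine Theorems 2.1 and 2.2 with Lemma 1.2. For the second limit, note that $\delta$ in Theorem 2.1 does not depend on $\tau$. □

**Remark 2.1** The corollary remains true if Definition 1.1 is restricted to uniformly convex and uniformly smooth spaces, since the examples lie in such spaces. The space and the mapping in Theorem 2.1 depend on $p$, $k$ and $\tau$.

## 3 Application to nonlinear pseudomonotone equations

The model space of [1] is $\mathring W_p^{(1)}(\Omega)$. To reach it we need an example in $\ell_q^N$ with $q$ prescribed. At the price of a constant $k$ close to $1$, one mapping will serve for all steps and all exponents $p$.

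**Theorem 3.1** *Let $1<q<\infty$, $q\ne2$. There are $N$, $\kappa\in(0,1)$ and a mapping $T:\ell_q^N\to\ell_q^N$ with bounded range such that*
$$\|Tx-Ty\|\le\kappa\|(I-T)x-(I-T)y\|,\quad\forall x,y,\tag{3.1}$$
*and such that, for every $\tau\in(0,1)$, some bounded orbit of (1.2) satisfies $\inf_n\|x_n-Tx_n\|>0$. In particular, $\sup_\tau k(p,\tau)\le\kappa^p<1$ for all $p\ge2$.*

The restriction $q\ne2$ is necessary. In a Hilbert space, (3.1) makes $(1-\tau)I+\tau T$ a contraction with constant $\sqrt{1-\tau}$ whenever $\tau\le1-\kappa^2$.

We shall take $I-T$ to be the inverse of a strongly accretive mapping. The closest linear results are the counterexamples to the inverse generator problem in [10, 11], which are infinite dimensional. The use of Besicovitch sets to separate $q\ne2$ from $q=2$ is due to Fefferman [12]; see [14] for dispersive equations. The function $b$ below is a variant of the construction in [13].

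In this section $c,c'$ denote positive absolute constants that may change from line to line. For a trigonometric polynomial $u$ of degree at most $2M$, let $\|u\|_r$ be its $L^r$ norm for the uniform probability on the $4M+1$ points $2\pi j/(4M+1)$. Parseval's identity holds for $\|u\|_2$. Put $[u]_r=\sup_t\|u(\cdot+t)\|_r$.

**Lemma 3.1** *Let $1<q<\infty$, $q\ne2$, $q'=q/(q-1)$ and $\eta>0$. There are $M\ge2$ and unimodular numbers $c_n$ such that the polynomials*
$$u_s(\xi)=M^{-1/2}\operatorname{Re}\sum_{n=M+1}^{2M}c_ne^{i(n\xi+sM^2/n)}$$
*satisfy $\alpha\beta<\eta$, where $\alpha=\max_{0\le s\le1}[u_s]_q$ and $\beta=\max_{2\le s\le3}[u_s]_{q'}$.*

*Proof* The family $u_{3-s}(-\xi)$ has the same form, so we may assume that $q<2$. Fix an integer $l\ge1$. For $v\in[0,1)$ put
$$b(v)=-\frac1l\sum_{j=0}^{l-1}(v\bmod2^{-j}),\qquad h_s(v)=b(v)+sv.$$
Let $v_n=M^2/(n(n+1))$ for $M<n<2M$. These numbers decrease, with gaps at least $1/(4M)$. Set $c_{M+1}=1$ and $c_{n+1}=c_ne^{-ib(v_n)}$. The phases in $u_s(\xi)$ then have increments $\xi-h_s(v_n)$.

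Let $2\le s\le3$. Since $b(v)+v$ is nondecreasing, the increments are monotone and $1/(4M)$-separated. They lie in an interval of length $5$. At most $c\sqrt M$ of them are within $M^{-1/2}$ of $2\pi\mathbb Z$. The others form at most two runs, to which Lemma 1.1(iv) applies with $\delta=M^{-1/2}$. Hence $[u_s]_\infty\le c$, and $\beta\le c$.

Let $0\le s\le1$, and choose an integer $0\le m<l$ with $|s-m/l|\le1/l$. On each dyadic interval of length $2^{-m}$,
$$h_s(v)=\text{const}+\Bigl(s-\frac ml\Bigr)v-\frac1l\sum_{j=m}^{l-1}(v\bmod2^{-j}).$$
This has oscillation at most $3\cdot2^{-m}/l$. So the range of $h_s$ is covered by $2^m$ intervals of total length at most $3/l$. Enlarge each by $\delta=2^{-l}/l$ on both sides, and let $E$ be their union modulo $2\pi$. The proportion of any translate of the grid lying in $E$ is at most $1/l+2^l/M$.

The function $h_s$ is affine on each dyadic interval of length $2^{-l}$. For $\xi\notin E$, Lemma 1.1(iv) on each of these intervals gives $|u_s(\xi)|\le c2^l\delta^{-1}M^{-1/2}$. Since $[u_s]_2\le1$, the Cauchy–Schwarz inequality on $E$ gives $[u_s]_1\le2l^{-1/2}$ for large $M$, uniformly in $s$. By Hölder's inequality, $\alpha\le(2l^{-1/2})^{2/q-1}$. It remains to take $l$ large. □

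*Proof of Theorem 3.1* Take $u_s$ from Lemma 3.1, with $\eta$ a small absolute constant fixed in Step 3.

*Step 1. A family of closed curves.* Let $Y$ consist of the $3L$-tuples $z=(z_1,\dots,z_{3L})$ of real trigonometric polynomials of degree at most $2M$, with norm $(L^{-1}\sum_j\|z_j\|_q^q)^{1/q}$. The grid values, suitably scaled, identify $Y$ isometrically with $\ell_q^{3L(4M+1)}$. Put
$$Wz=(0,z_1,\dots,z_{3L-1}),\qquad B=I+L(I-W).$$
Let $\varphi(s)=e^{-s}(2s-s^2)$ on $[0,1]$ and $\varphi(s)=e^{-s}$ on $[1,3]$. Then $\varphi\in C^1$, $\varphi(0)=0$, and $\psi:=\varphi+\varphi'=2e^{-s}(1-s)_+$. Define $2\pi$-periodic curves in $Y$ by
$$a(t)_j=\varphi(j/L)\,u_{j/L}(\cdot+t),\qquad y(t)_j=\varphi(j/L)\,(\partial_su)_{j/L}(\cdot+t).$$
Since $\partial_\xi\partial_su=-M^2u$, we have $y'=-M^2a$.

The operator $B$ is the backward difference approximation of $1+\partial_s$. Hence, as $L\to\infty$, the $j$th entry of $f=Ba-y$ differs from $\psi(j/L)u_{j/L}(\cdot+t)$ by a uniformly vanishing error. The same holds for the $t$-derivatives. By Lemma 1.1(v), we can fix $L$ so that
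$$\|f(t)\|\le3\alpha,\qquad\|f'(t)\|\le5M\alpha.$$

For small $h$, obtain $y_h$ from $y$ by multiplying its $n$th Fourier coefficient in $t$ by $inh/(e^{inh}-1)$. Then $y_h$ depends smoothly on $h$, $y_0=y$, and
$$y_h(t+h)=y_h(t)-hM^2a(t).\tag{3.2}$$
For $1\le\lambda\le2$ put $h(\lambda)=h_0(\lambda-1)$ and
$$F_0(\lambda,t)=\lambda\bigl(Ba(t)-y_{h(\lambda)}(t)\bigr).$$
As $h_0\downarrow0$, $F_0$ tends to $\lambda f(t)$ in $C^1$. Write
$$d(t)=\min\{1,M\operatorname{dist}(t,2\pi\mathbb Z)\},\qquad\Delta=|\lambda-\lambda'|+d(t-t').$$
We can therefore fix $h_0>0$ so that
$$\|F_0\|\le c\alpha,\qquad\|F_0(\lambda,t)-F_0(\lambda',t')\|\le c\alpha\Delta.\tag{3.3}$$

*Step 2. Separation.* We have
$$\frac1M\sum_{n=M+1}^{2M}|e^{int}-1|^2\ge c\,d(t)^2.$$
For $|t|\le1/M$ this holds term by term. For $1/M\le|t|\le\pi$, the left side is at least $2-2|\sin(Mt/2)|/(M|\sin(t/2)|)\ge c$.

Let $2\le s\le3$ and $w=\lambda u_s(\cdot+t)-\lambda'u_s(\cdot+t')$. Parseval's identity now gives $\|w\|_2^2\ge c\Delta^2$, while Lemma 1.1(v) gives $\|w\|_{q'}\le4\beta\Delta$. By Hölder's inequality, $\|w\|_q\ge c\Delta/\beta$. Summing over $2L<j\le3L$, we get
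$$\|\lambda a(t)-\lambda'a(t')\|\ge\mu\Delta,\qquad\mu=c'/\beta.\tag{3.4}$$

*Step 3. Extension.* Let $\Sigma=\{\lambda a(t):1\le\lambda\le2,\ t\in\mathbb R\}$. By (3.4), each $\sigma\in\Sigma$ has well defined parameters $\lambda(\sigma)$ and $t(\sigma)\bmod2\pi$. Extend $\lambda(\cdot)$ to a $\mu^{-1}$-Lipschitz function $\Lambda:Y\to[1,2]$.

Suppose that $\operatorname{dist}(z,\Sigma)<\mu/10$. By (3.4), the points of $\Sigma$ at distance less than $\mu/2$ from $z$ have parameters $t(\sigma)$ within $1/M$ of one another. Choose real representatives with this property, and define
$$\Pi(z)=\inf_{\sigma\in\Sigma,\ \|z-\sigma\|<\mu/2}\Bigl\{t(\sigma)+\frac{3\|z-\sigma\|}{M\mu}\Bigr\}\pmod{2\pi}.$$
By (3.4), the expression at $\sigma$ exceeds the expression at $\sigma_0$ by at least
$$\frac{2\|z-\sigma\|-4\|z-\sigma_0\|}{M\mu}.$$
Thus $\Pi=t(\cdot)$ on $\Sigma$, and only points with $\|z-\sigma\|<\mu/5$ affect the infimum. Locally in $z$, the infimum can therefore be taken over a fixed set. So $\Pi$ is locally $3/(M\mu)$-Lipschitz.

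Put
$$F(z)=\bigl(1-20\operatorname{dist}(z,\Sigma)/\mu\bigr)_+F_0(\Lambda(z),\Pi(z)),$$
with $F=0$ where $\Pi$ is undefined. By (3.3), $F$ is locally, and hence globally, Lipschitz with constant $c\alpha\beta$. Choose $\eta$ so that this constant is at most $\frac12$.

*Step 4. The orbits.* The mapping $S=(LW+F)/(L+1)$ is a strict contraction of $Y$. Truncate its coordinates at a sufficiently high level. This makes $S$ bounded, does not increase its Lipschitz constant, and does not change it on $\Sigma$. Define
$$T=I-(I-S)^{-1}.$$
Then $T=-S\circ(I-T)$, so $T$ has bounded range and satisfies (3.1).

Fix $\lambda\in(1,2]$ and put $h=h(\lambda)$. By construction,
$$x(t):=(I-S)(\lambda a(t))=\frac{\lambda y_h(t)}{L+1},\qquad x(t)-Tx(t)=\lambda a(t).$$
By (3.2), $x_n=x(nh)$ is an orbit of (1.2) with $\tau=hM^2/(L+1)$. It is bounded, and $\|x_n-Tx_n\|\ge\min_t\|a(t)\|>0$. As $\lambda$ varies, this covers all $\tau\le\tau_0:=h_0M^2/(L+1)$.

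For larger steps, adjoin one coordinate, on which $T$ acts by
$$r\mapsto-\max\{-1,\min\{1,2r/\tau_0\}\}.$$
This function satisfies (3.1) with constant $2/(2+\tau_0)$. For $\tau\ge\tau_0$, the points $\pm\tau/(2-\tau)$ form a cycle of (1.2). The product mapping has all the stated properties. Its restriction to a large cube satisfies (1.1) with $k=\kappa^p$, which gives the last assertion. □

**Corollary 3.1** *Let $\Omega$ be a bounded domain and $p>2$. Let $X=\mathring W_p^{(1)}(\Omega)$ have the norm $\|\nabla u\|_p$, so that $j_p=-\Delta_p$. There are $\kappa<1$ and $\tilde T:X^*\to X^*$ satisfying (3.1) such that $A=(I-\tilde T)j_p$ has the following properties.*

(i) *$A$ is bounded, continuous, coercive and pseudomonotone, and it has exactly one zero.*

(ii) *$(1-\kappa)\|Au-Av\|_{X^*}\le\|j_pu-j_pv\|_{X^*}$ for all $u,v\in X$.*

(iii) *For every $\tau\in(0,1)$, the process $j_pu_{n+1}=j_pu_n-\tau Au_n$ has a bounded orbit none of whose weak cluster points solves $Au=0$.*

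*Proof* Take $T$ from Theorem 3.1 with $q=p/(p-1)$. Choose unit vectors $e_1,\dots,e_N\in X$ with disjoint supports, and define
$$Ex=\sum_ix_i\,j_pe_i\quad(x\in\ell_q^N),\qquad Q\phi=(\langle\phi,e_i\rangle)_i\quad(\phi\in X^*).$$
Both operators have norm at most $1$, and $QE=I$. Put $\tilde T=ETQ$. Since $(I-T)Q=Q(I-\tilde T)$, the mapping $\tilde T$ inherits (3.1). The triangle inequality then gives (ii).

By (3.1), $I-\tilde T$ is injective, and Brouwer's theorem gives a fixed point of $T$. So $A$ has exactly one zero. The range of $\tilde T$ is relatively compact, so $A$ is bounded and coercive. If $u_n\rightharpoonup u$ and $\limsup\langle Au_n,u_n-u\rangle\le0$, compactness gives the same inequality for $j_p$. Uniform monotonicity of $j_p$ then gives $u_n\to u$. As $A$ is continuous, it is pseudomonotone.

Finally, let $(x_n)$ be an orbit from Theorem 3.1. Then $u_n=j_p^{-1}Ex_n$ is a bounded orbit of the process in (iii). It lies in the finite dimensional span of the $e_i$, and $\inf_n\|Au_n\|_{X^*}>0$. This proves (iii). □

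**Remark 3.1** The operator $(1-\kappa)A$ satisfies every condition that [1, Theorem 3.1] places on the operator, apart from potentiality. Thus, for $p>2$, potentiality cannot be replaced there by strict pseudocontractivity of $j_p-A$, even with $r_1=0$ and $r_2=\kappa^p<1$.

## 4 Conclusion

Without potentiality or a restriction on the space, inequality (1.1) guarantees convergence on compact convex sets for some $k>0$ exactly when $p>2$. With the best choice of step, the critical constant is asymptotic to $\pi^2(p-2)/24$ as $p\downarrow2$. It is less than $1$ for every $p$, and for $p>2$ the failure already occurs in the Sobolev setting of [1]. We have not determined the exact value of $k(p,\tau)$ for a fixed $p>2$.
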